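\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\SS{\mathbb{S}}
\def\D{\mathrm{d}}

\title{Short proofs for Schoenberg coefficients and curvature bounds of isotropic positive definite kernels on spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Psi_d$ be the class of continuous isotropic correlation functions on the sphere $\SS^d$. For $d>1$, Arafat, Gregori and Porcu expressed the $d$-Schoenberg coefficients of a member of $\Psi_d$ through its Fourier cosine coefficients. We derive their formula by applying Gegenbauer's differential operator to a difference of two cosines. The argument treats even and odd dimensions together, and needs no expansion formula, hypergeometric summation or decay estimate. We also give a short proof of their lower bounds for the curvature at the origin, in a stronger form: if $\psi\in\Psi_d$ vanishes on $[c,\pi]$ and $N$ is a positive integer with $Nc\le\pi$, then the even extension of $\psi$ satisfies $-\psi''(0)\ge N^2/(1-\cos Nc)$ whenever this derivative exists.
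\end{abstract}

\section{Introduction}\label{sec1}

Since the work of Schoenberg \cite{schoenberg}, isotropic positive definite functions on $\SS^d$ have been studied through their Gegenbauer coefficients. The survey \cite{gneiting} and its list of open problems \cite{supplement} raised two questions that concern us here. One asks how these coefficients depend on the dimension. The other asks how flat a correlation function with prescribed support can be at the origin.

For odd $d$, Fiedler \cite{fiedler} wrote the coefficients in terms of Fourier coefficients, by induction on the dimension. A formula for $d=2$ appears in \cite[Eq.~(24)]{gneiting}. The main result of Arafat, Gregori and Porcu \cite[Prop.~1]{agp} is a single formula for all $d>1$. Their proof quotes a sine series for $(\sin\theta)^{2\lambda-1}C_n^\lambda(\cos\theta)$ from \cite[Eq.~4.9.22]{szego} when $\lambda=(d-1)/2$ is not an integer, establishes that series by induction when it is, and estimates the coefficients in order to integrate term by term.

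The formula can also be deduced from a limiting case of Gegenbauer's connection formula \cite[p.~360]{aar}; Wang \cite[Sec.~3]{wang} takes this route for Chebyshev coefficients of the second kind. The work then lies in the connection formula. Its usual short proof differentiates the cosine expansion of $C_n^\lambda$ repeatedly, and passes from integer to arbitrary order by rationality in the parameter.

We use neither expansion. One trigonometric identity, Eq.~\eqref{eq:key} below, gives the ratio of consecutive weights in the formula, and a comparison of leading coefficients gives the first weight. Finding connection coefficients from recurrences is an established method \cite{godoy,koepf}, and our test function is the antiderivative of a Chebyshev polynomial, familiar from Clenshaw's treatment of differential equations \cite{clenshaw}. The contribution is the reduction of \cite[Prop.~1]{agp} to this one computation.

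The other result listed as main in \cite{agp}, its Proposition 2, bounds the curvature from below on two ranges of the support radius. We obtain both bounds from one inequality on the circle. It comes from averaging over a finite group of rotations, a device known from Stechkin's work on Tur\'an's extremal problem \cite{stechkin}; see also \cite{gorbachev}.

Section \ref{sec2} fixes the notation and lists the facts we use. Section \ref{sec3} states the two problems and gives the proofs.

\section{The class $\Psi_d$ and $d$-Schoenberg coefficients}\label{sec2}

A continuous function $\psi\colon[0,\pi]\to\RR$ with $\psi(0)=1$ belongs to $\Psi_d$ when the kernel $\psi(\arccos\langle\xi,\eta\rangle)$ is positive definite on the unit sphere $\SS^d\subset\RR^{d+1}$. Restricting the kernel to a great circle shows that $\Psi_d\subset\Psi_1$. We write $(x)_m=x(x+1)\cdots(x+m-1)$, with $(x)_0=1$.

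For $d>1$, put $\lambda:=(d-1)/2$ and $R_m(\theta):=C_m^\lambda(\cos\theta)/C_m^\lambda(1)$, where $C_m^\lambda$ is the Gegenbauer polynomial of degree $m$. We need only its most basic properties \cite[Sec.~4.7]{szego}.
\begin{itemize}
\item[(G1)] As a polynomial in $\cos\theta$, $R_m$ has degree $m$, the parity of $m$, and leading coefficient $2^m(\lambda)_m/(2\lambda)_m$.
\item[(G2)] The $R_m$ are orthogonal on $[0,\pi]$ for the weight $(\sin\theta)^{2\lambda}$.
\item[(G3)] On $(0,\pi)$ we have $LR_m=-m(m+2\lambda)R_m$, where $Lf:=f''+2\lambda\cot\theta\,f'$.
\end{itemize}
The coefficient of $R_n$ in the orthogonal expansion of a continuous function $f$ is
\begin{equation}\label{eq:B}
B_n(f):=\frac{\int_0^\pi f(\theta)R_n(\theta)(\sin\theta)^{2\lambda}\,\D\theta}{\int_0^\pi R_n(\theta)^2(\sin\theta)^{2\lambda}\,\D\theta}.
\end{equation}
The \emph{$d$-Schoenberg coefficients} of a continuous function $\psi$ are the numbers $b_{n,d}:=B_n(\psi)$. Its \emph{$1$-Schoenberg coefficients} are
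\[
b_{0,1}:=\frac1\pi\int_0^\pi\psi(\theta)\,\D\theta,\qquad
b_{k,1}:=\frac2\pi\int_0^\pi\psi(\theta)\cos k\theta\,\D\theta\quad(k\ge1).
\]

\begin{theorem}[\cite{schoenberg}; see {\cite[Thm.~1]{gneiting}}]\label{th:schoenberg}
For $d>1$, the members of $\Psi_d$ are the functions $\sum_{n\ge0}b_{n,d}R_n$ with $b_{n,d}\ge0$ and $\sum_n b_{n,d}=1$. The same holds for $d=1$ with $\cos n\theta$ in place of $R_n$.
\end{theorem}

The proofs below use only the case $d=1$ of this theorem, and only for the curvature bound.

\section{Gneiting's problems and short proofs}\label{sec3}

\subsection{Statements of the problems}

The first problem is the Fourier part of \cite[Problem 1]{supplement}, extended to even dimensions as in \cite{agp}.

\begin{problem}\label{pb1}
For $d>1$ and $n\ge0$, express $b_{n,d}$ through the sequence $\{b_{k,1}\}_{k\ge0}$.
\end{problem}

For $c\in(0,\pi]$, let $\Psi_d^c$ consist of the members of $\Psi_d$ that vanish on $[c,\pi]$. Derivatives at the origin refer to the even extension of $\psi$. Thus $-\psi''(0)=\lim_{\theta\to0}2(1-\psi(\theta))/\theta^2$ when the second derivative exists, and we set $-\psi''(0)=+\infty$ when it does not.

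\begin{problem}[{\cite[Problem 3]{supplement}}]\label{pb2}
Determine $a_d^c:=\inf\{-\psi''(0):\psi\in\Psi_d^c\}$.
\end{problem}

\subsection{Main results}

The following statement answers Problem \ref{pb1}. It is \cite[Prop.~1]{agp}, and it does not require positive definiteness.

\begin{proposition}\label{prop1}
Let $d>1$ and $n\ge0$ be integers, let $\lambda=(d-1)/2$, and let $\psi$ be continuous on $[0,\pi]$. Put $b_{0,1}^*=2b_{0,1}$, and $b_{n,1}^*=b_{n,1}$ for $n\ge1$. Then
\begin{equation}\label{eq:main}
b_{n,d}=K\left[b_{n,1}^*-\lambda\sum_{\mu=1}^\infty
\frac{(1-\lambda)_{\mu-1}(n+1)_{\mu-1}(n+2\mu)}{\mu!\,(n+\lambda+1)_\mu}\,b_{n+2\mu,1}\right],
\end{equation}
where
\begin{equation}\label{eq:K}
K:=\frac{(2\lambda)_n}{2(\lambda)_n}
=\frac{\sqrt\pi\,\Gamma(n+2\lambda)}{2^{2\lambda}\,\Gamma(\lambda+1/2)\,\Gamma(n+\lambda)}.
\end{equation}
The series converges absolutely. For odd $d$, its terms with $\mu>\lambda$ vanish.
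\end{proposition}

The two expressions in \eqref{eq:K} agree by the duplication formula for the gamma function.

\begin{proof}
Put $t_k:=B_n(\cos k\theta)$. By \eqref{eq:B}, $B_n$ is integration against a continuous function, so Parseval's identity for cosine series gives the absolutely convergent sum
\begin{equation}\label{eq:parseval}
b_{n,d}=\sum_{k=0}^\infty t_k\,b_{k,1}.
\end{equation}
By (G1), $\cos k\theta$ is a linear combination of $R_k,R_{k-2},\ldots$, and by (G2), $t_k$ is the coefficient of $R_n$ in it. Hence $t_k=0$ unless $k=n+2\mu$ with $\mu\ge0$. For $n\ge1$, the leading coefficient of $\cos n\theta$ as a polynomial in $\cos\theta$ is $2^{n-1}$, so $t_n=K$. For $n=0$ we have $t_0=1=2K$. In both cases $t_nb_{n,1}=Kb_{n,1}^*$.

Now let $k=n+2\mu\ge1$ and $u_\mu:=t_k/k$, and consider
\[
f(\theta):=\frac{\cos(k+2)\theta}{k+2}-\frac{\cos k\theta}{k},
\qquad f'(\theta)=-2\sin\theta\,\cos(k+1)\theta .
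\]
The factor $\sin\theta$ cancels the denominator of the cotangent in $L$, and we get
\begin{equation}\label{eq:key}
Lf=(k-2\lambda)\cos k\theta-(k+2+2\lambda)\cos(k+2)\theta .
\end{equation}
Since $f$ is a finite combination of the $R_m$, (G3) gives $B_n(Lf)=-n(n+2\lambda)B_n(f)$. By \eqref{eq:key}, this reads
\[
\bigl[(k+2)(k+2+2\lambda)-n(n+2\lambda)\bigr]u_{\mu+1}
=\bigl[k(k-2\lambda)-n(n+2\lambda)\bigr]u_\mu .
\]
The brackets are $(k+2+\lambda)^2-(n+\lambda)^2$ and $(k-\lambda)^2-(n+\lambda)^2$. Factoring them yields
\begin{equation}\label{eq:ratio}
u_{\mu+1}=\frac{(\mu-\lambda)(n+\mu)}{(\mu+1)(n+\lambda+\mu+1)}\,u_\mu .
\end{equation}
For $n\ge1$ we have $nu_0=K$, so $u_1=-\lambda K/(n+\lambda+1)$. This value is also correct for $n=0$: applying $B_0$ to $L\cos2\theta=-4(\lambda+1)\cos2\theta-4\lambda$ gives $t_2=-\lambda/(\lambda+1)$. Iterating \eqref{eq:ratio} from $u_1$, we obtain
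\[
\frac{t_{n+2\mu}}{n+2\mu}=u_\mu
=-\lambda K\,\frac{(1-\lambda)_{\mu-1}(n+1)_{\mu-1}}{\mu!\,(n+\lambda+1)_\mu},\qquad \mu\ge1,
\]
and \eqref{eq:parseval} becomes \eqref{eq:main}. If $d$ is odd, then $\lambda$ is a positive integer and $(1-\lambda)_{\mu-1}=0$ for $\mu>\lambda$.
\end{proof}

\begin{remark}
The proof finds the weights without knowing them in advance, and it works unchanged for every real $\lambda>0$. The parity of $d$ matters only in deciding whether the factor $\mu-\lambda$ in \eqref{eq:ratio} ever vanishes. When it does, \eqref{eq:main} is the finite sum of \cite[Thm.~2.1]{fiedler}.
\end{remark}

We turn to Problem \ref{pb2}. Items (i) and (ii) below contain \cite[Prop.~2]{agp}.

\begin{proposition}\label{prop2}
Let $d,N\ge1$ be integers and let $0<c\le\pi/N$. Then
\begin{equation}\label{eq:curv}
a_d^c\ge\frac{N^2}{1-\cos Nc}.
\end{equation}
In particular:
\begin{itemize}
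\item[{\rm (i)}] $\displaystyle a_d^c\ge\frac1{1-\cos c}$ for $c\in(0,\pi]$.
\item[{\rm (ii)}] $\displaystyle a_d^c\ge\frac2{\sin^2c}\ge\frac{(d+1)(\cos c)(2-\cos c)+1}{(1-\cos c)((d+1)\cos c+1)}$ for $c\in\bigl[\arccos\frac1{\sqrt{d+1}},\frac\pi2\bigr]$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\psi\in\Psi_d^c\subset\Psi_1^c$. By Theorem \ref{th:schoenberg}, its even $2\pi$-periodic extension is $\sum_k b_{k,1}\cos k\theta$, with nonnegative summable coefficients. This extension vanishes on $[c,2\pi-c]$, an interval that contains $\theta+2\pi j/N$ whenever $0\le\theta\le c$ and $1\le j\le N-1$. Therefore
\[
\psi(\theta)=\sum_{j=0}^{N-1}\psi\Bigl(\theta+\frac{2\pi j}N\Bigr)
=\sum_{m=0}^\infty p_m\cos mN\theta,\qquad 0\le\theta\le c,
\]
where $p_m:=Nb_{mN,1}\ge0$. Taking $\theta=0$ gives $\sum_m p_m=1$, so that
\[
1-\psi(\theta)=\sum_{m=1}^\infty p_m(1-\cos mN\theta),\qquad 0\le\theta\le c.
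\]
Divide by $\theta^2/2$ and let $\theta\to0$. Fatou's lemma gives $-\psi''(0)\ge N^2\sum_m m^2p_m$. Next take $\theta=c$ and use $1-\cos mx\le m^2(1-\cos x)$, which follows from $|\sin my|\le m|\sin y|$. This gives $1\le(1-\cos Nc)\sum_m m^2p_m$. The two inequalities together prove \eqref{eq:curv}.

The case $N=1$ is (i), and the case $N=2$ is the first inequality in (ii). For the second, put $x=\cos c\in[0,1/\sqrt{d+1}]$ and note that
\[
\frac2{1-x^2}-\frac{(d+1)x(2-x)+1}{(1-x)((d+1)x+1)}
=\frac{1-(d+1)x^2}{(1+x)((d+1)x+1)}\ge0. \qedhere
\]
\end{proof}

\begin{remark}
The argument in \cite{agp} keeps only the condition $\psi(c)=0$ and minimizes over expansions with at most three terms. Using the whole interval on which $\psi$ vanishes removes the optimization and gives more. The bound $2/\sin^2c$ is strictly better than the one in \cite[Prop.~2(ii)]{agp} except at the left endpoint of its range, and \eqref{eq:curv} gives $a_d^c\ge\frac12\lfloor\pi/c\rfloor^2$ for every $c\in(0,\pi]$. At $c=\pi$, the function $(1+\cos\theta)/2$ shows that $a_d^\pi=1/2$. We do not determine $a_d^c$ for $c<\pi$.
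\end{remark}

\end{document}
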